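# Bandwidth-Constrained Distributed Quickest Change Detection in Heterogeneous Sensor Networks: An Elementary Analysis of Anonymous Fusion Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneous distributed quickest change detection (HetDQCD) with *1-bit feedback* is revisited. Li and Huang bounded the first order detection delay of two anonymous fusion rules, the $M$-th alarm and the $M$ voting rule, at a given average run length to false alarm. We give a short, self-contained proof whose only limit theorem is the law of large numbers. It yields the exact first order constants for arbitrary threshold ratios, and their bounds follow in one line. One of those lower bounds needs a correction of an index, as we show by an example. Their second order theorem is also recovered, without renewal theory.

## I. Introduction

In quickest change detection (QCD), a change in distribution has to be announced promptly while false alarms stay rare. The standard procedure is the cumulative sum (CUSUM) test of Page [1]. Its worst-case delay is asymptotically minimal by Lorden [2] and exactly minimal by Moustakides [3].

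When sensors report over band-limited links, each can run its own CUSUM test and transmit only the decision. Mei [4] showed that waiting for a consensus is asymptotically optimal. Banerjee and Fellouris [5] analyzed the rules that wait for $M$ alarms or for $M$ simultaneous votes. For identical sensors, Fellouris, Bayraktar and Lai [6, Theorems 1 and 2] obtained the first order performance of both rules under a first moment condition.

Li and Huang [7] extended the analysis to heterogeneous sensors. Their main result [7, Theorem 1] bounds the thresholds and delays of both rules for arbitrary threshold ratios, and their later work [8] builds on this analysis. The proof in [7], like the homogeneous one in [6], imports four results:

- the asymptotic exponentiality of the CUSUM false alarm time;
- the almost sure growth rate of the CUSUM detection time, quoted in [6] from nonlinear renewal theory;
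- a lemma on the mean time until several random walks are simultaneously above their thresholds;
- Lorden's lower bound on the delay of every detection rule.

This leads us to ask: *1) Can the theorem be proved without these tools? 2) Where do the delays lie between the bounds?* We answer both questions by examining the network at deterministic times. Restarting a rule every $n$ steps bounds its mean in terms of the probability that it stops by time $n$. That probability is easy to estimate both before and after the change, and the estimates are tight to first order.

The devices we use are classical. Restarting on independent blocks is standard; see [9, Appendix C.3] for a recent use in bounding multi-stream delays. The tail bound for a CUSUM statistic is proved by Kingman's induction for queues [10]. The change of measure is the one in the converse of the Chernoff–Stein lemma, and Lai [11] used such an argument on time windows to prove lower bounds in QCD. The union bound on false alarms follows [5]–[7]. Our contribution is to show that these few steps replace all four imported results and give a sharper conclusion.

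Section II sets up the model. Section III states the results and compares them with those of [7], and Section IV concludes. The proofs are in the Appendix.

## II. Background

We recall the model and the two anonymous rules of [7], indexing by sensors instead of groups.

### A. Problem formulation

There are $N$ sensors, divided into $L$ groups. A sensor in group $l$ observes samples with density $f_l$ at times $t\le\nu$ and with density $g_l$ at times $t>\nu$. All samples are independent. As in [6]–[8], the Kullback–Leibler divergences (KLDs) $\mathcal I_l=\int g_l\log(g_l/f_l)$ are positive and finite.

We write $P_\nu$ and $E_\nu$ for probability and expectation, with $\nu=\infty$ meaning no change. The average run length (ARL) of a rule $\rho$ is $E_\infty[\rho]$. Its expected detection delay (EDD) is $E_0[\rho]$, which for the rules below equals Lorden's worst-case delay (see Appendix B).

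Group $l$ uses the threshold $c_lh$, where $c_l>0$ is fixed and $h>0$ is a common scale. The groups are numbered so that $c_1/\mathcal I_1\le\dots\le c_L/\mathcal I_L$.

We number the *sensors* by increasing threshold, keeping each group together. Sensor $i$ has threshold $a_ih$ and KLD $J_i$, so $a_1\le\dots\le a_N$. Put

$$A_M=a_1+\dots+a_M,\qquad r_i=a_i/J_i,$$

and let $r_{(1)}\le\dots\le r_{(N)}$ be the ratios in increasing order. In [7], a superscript $(l)$ refers to the group with the $l$-th smallest threshold, and $\lambda(m)$ is the rank in that order of the group containing sensor $m$. Thus

$$a_m=c^{(\lambda(m))},\quad J_m=\mathcal I^{(\lambda(m))},\quad r_{(1)}=\frac{c_1}{\mathcal I_1},\quad r_{(N)}=\frac{c_L}{\mathcal I_L}.\tag{1}$$

### B. Local CUSUM

Let $Z_t^i$ be the log-likelihood ratio of the $t$-th sample of sensor $i$, and let $S_t^i=Z_1^i+\dots+Z_t^i$, with $S_0^i=0$. The CUSUM statistic starts at $W_0^i=0$ and satisfies

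$$W_t^i=(W_{t-1}^i)^++Z_t^i=\max_{0\le s<t}\,(Z_{s+1}^i+\dots+Z_t^i).\tag{2}$$

Its running maximum is $V_t^i=\max_{0\le s\le t}W_s^i$. The local alarm time is $\tau_i=\inf\{t:W_t^i>a_ih\}$.

### C. Anonymous fusion rules

Fix $1\le M\le N$. We suppress the dependence of the rules on $h$.

- The *$M$-th alarm* stops once $M$ sensors have each exceeded their threshold at some time:
$$\rho^{(M)}=\inf\{t:|\{i:V_t^i>a_ih\}|\ge M\}.$$
- The *$M$ voting rule* stops once $M$ sensors exceed their thresholds at the same time:
$$\rho_M=\inf\{t:|\{i:W_t^i>a_ih\}|\ge M\}.$$

Since $W_t^i\le V_t^i$, we have $\rho^{(M)}\le\rho_M$.

## III. Analysis of Anonymous Fusion Rules

We begin with the exact first order behavior and deduce the bounds of [7]. We then treat the second order term and discuss the correction.

### A. First Order Analysis

**Theorem 1.** *As $h\to\infty$,*

$$\log E_\infty[\rho^{(M)}]\sim a_Mh,\qquad \log E_\infty[\rho_M]\sim A_Mh,\tag{3}$$

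$$E_0[\rho^{(M)}]\sim E_0[\rho_M]\sim r_{(M)}h.\tag{4}$$

*Let $h_{\gamma,1}$ and $h_{\gamma,2}$ be values of $h$ at which $\rho^{(M)}$ and $\rho_M$, respectively, have ARL $\gamma$. Then, as $\gamma\to\infty$,*

$$h_{\gamma,1}\sim\frac{\log\gamma}{a_M},\qquad h_{\gamma,2}\sim\frac{\log\gamma}{A_M},\tag{5}$$

*and at these thresholds*

$$E_0[\rho^{(M)}]\sim\frac{r_{(M)}\log\gamma}{a_M},\qquad E_0[\rho_M]\sim\frac{r_{(M)}\log\gamma}{A_M}.\tag{6}$$

*Proof:* See Appendix A. ∎

By (1), the relations (5) give the two threshold claims of [7, Theorem 1], the second with asymptotic equality in place of an upper bound. The two delay claims are as follows.

**Corollary 2.** *Let $\kappa=\max_{i\le M}r_i$. At the thresholds of Theorem 1, up to factors $1+o(1)$,*

$$\frac{r_{(1)}\log\gamma}{a_M}\le E_0[\rho^{(M)}]\le\frac{r_{(N)}\log\gamma}{a_M},\tag{7}$$

$$\frac{r_{(1)}\log\gamma}{\kappa\sum_{i\le M}J_i}\le E_0[\rho_M]\le\frac{r_{(N)}\log\gamma}{A_M}.\tag{8}$$

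*Proof:* Insert $r_{(1)}\le r_{(M)}\le r_{(N)}$ and $A_M=\sum_{i\le M}r_iJ_i\le\kappa\sum_{i\le M}J_i$ into (6). ∎

The constant $\kappa$ is the correction explained in Section III-C. When $c_l=\mathcal I_l$, every ratio equals one, and (5)–(6) become [7, Corollary 2].

### B. Second Order Analysis

Deterministic times also give a short proof of [7, Theorem 3]. We state it with equality for the voting rule, as was observed in [8].

**Theorem 3.** *Suppose that $c_l=\mathcal I_l$ for all $l$ and that $v_i=\operatorname{Var}_0(Z_1^i)/J_i^2$ is finite for all $i$. Let $G^{(M)}$ be the $M$-th smallest of independent variables $G_i\sim N(0,v_i)$, $1\le i\le N$, and let $\xi_M$ be its mean. For both $\rho=\rho^{(M)}$ and $\rho=\rho_M$, as $h\to\infty$,*

$$E_0[\rho]=h+\xi_M\sqrt h+o(\sqrt h).\tag{9}$$

*Proof:* See Appendix D. ∎

In [7] the last two terms are written $\xi_M\sqrt h(1+o(1))$, which has to be read as in (9) when $\xi_M=0$.

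### C. Discussions

Theorem 1 involves two orderings of the sensors. The smallest *thresholds* determine the ARL, while the smallest *ratios* determine the EDD. The two orderings can differ, and this affects one bound in [7].

The lower bound printed in [7, eq. (15)] is that of (8) with $\kappa'=c_{\lambda(M)}/\mathcal I_{\lambda(M)}$ in place of $\kappa$. The proof there uses $\kappa'$ as the largest ratio among sensors $1,\dots,M$, so $\kappa$ is the quantity that the argument requires. The two agree if the two orderings of the groups coincide, if $M=N$, or if $c_l=\mathcal I_l$ for all $l$.

In general the printed bound can fail. Take $M=1$ and two groups of two sensors each, with

$$f_1=f_2=N(0,1),\quad g_1=N(2,1),\quad g_2=N(1,1),\quad c_1=2,\quad c_2=1.$$

The KLDs are $2$ and $1/2$, and the ratios are $1$ and $2$. Hence $a_1=1$, $J_1=1/2$ and $r_{(1)}=\kappa'=1$. The printed lower bound is $2\log\gamma\,(1+o(1))$, whereas (6) gives $E_0[\rho_1]\sim\log\gamma$.

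Since (6) is exact, it settles every case: the printed bound holds if and only if

$$r_{(1)}A_M\le\kappa'\,r_{(M)}\sum_{i\le M}J_i .$$

Theorem 1 therefore proves this bound whenever it is true, and it proves every other assertion of [7, Theorem 1] as stated.

The proof is short partly because (5) needs only the exponent of the ARL. The finer estimate $E_\infty[\rho^{(M)}]=\Theta(e^{a_Mh})$, an intermediate step in [7], is neither used nor reproved here.

## IV. Conclusions

We derived the first order performance of the $M$-th alarm and the $M$ voting rule in HetDQCD from a restart inequality, a single-sensor tail estimate and the law of large numbers. The argument covers both rules and both performance measures, and it replaces the delay intervals of [7] by exact constants. Adding the central limit theorem and standard martingale estimates gives the second order term.

## Appendix

We first record that, $P_0$-almost surely,

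$$S_t^i/t\to J_i,\qquad W_t^i/t\to J_i,\qquad V_t^i/t\to J_i.\tag{10}$$

The first limit is the strong law of large numbers. As $J_i>0$, it shows that $W_t^i-S_t^i=-\min_{0\le s<t}S_s^i$ stays bounded, which gives the second. For each $\varepsilon>0$ there is then a finite random $C$ with $W_s^i\le(J_i+\varepsilon)s+C$ for all $s$. Hence $W_t^i\le V_t^i\le(J_i+\varepsilon)t+C$, which gives the third.

### A. Proof of Theorem 1

We use two lemmas, proved in the next two subsections.

**Lemma 1.** *Let $\rho$ be $\rho^{(M)}$, $\rho_M$ or some $\tau_i$, and let $P$ be $P_0$ or $P_\infty$, with expectation $E$. For every integer $n\ge1$,*

$$nP(\rho>n)\le E[\rho]\le\frac{n}{P(\rho\le n)}.$$

**Lemma 2.** *Let $n_h=\lceil2r_{(N)}h\rceil$. For every sensor $i$,*

$$P_\infty(W_t^i>b)\le e^{-b}\quad\text{for all }t\ge0,\ b\in\mathbb R,\tag{11}$$

$$P_\infty(W_{n_h}^i>a_ih)\ge e^{-a_ih-o(h)}\quad\text{as }h\to\infty.\tag{12}$$

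*Proof of Theorem 1:*

*Delay.* Fix $x>0$ and let $n=\lceil xh\rceil$. By (10), both $W_n^i/(a_ih)$ and $V_n^i/(a_ih)$ tend to $x/r_i$, $P_0$-almost surely. If $x>r_{(M)}$, at least $M$ of these $N$ limits exceed one, so $P_0(\rho\le n)\to1$ for either rule $\rho$. If $x<r_{(M)}$, at least $N-M+1$ of them are below one, so $P_0(\rho>n)\to1$.

Lemma 1 gives $\limsup E_0[\rho]/h\le x$ in the first case and $\liminf E_0[\rho]/h\ge x$ in the second. Letting $x\to r_{(M)}$ proves (4).

*Upper bounds on the ARL.* The voting rule has stopped by time $n_h$ if sensors $1,\dots,M$ all exceed their thresholds at that time. Also, $\rho^{(M)}\le\tau_1+\dots+\tau_M$. Lemma 1, independence and (12) therefore give

$$E_\infty[\rho_M]\le\frac{n_h}{\prod_{i\le M}P_\infty(W_{n_h}^i>a_ih)}\le e^{A_Mh+o(h)},$$

$$E_\infty[\rho^{(M)}]\le\sum_{i\le M}\frac{n_h}{P_\infty(W_{n_h}^i>a_ih)}\le e^{a_Mh+o(h)}.$$

*Lower bounds on the ARL.* In any set of $M$ sensors, the coefficients $a_i$ have sum at least $A_M$ and maximum at least $a_M$. By (11), independence and a union bound,

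$$P_\infty(\rho_M\le n)\le n\binom NMe^{-A_Mh},\qquad P_\infty(\rho^{(M)}\le n)\le nNe^{-a_Mh}.$$

Write either bound as $nq$ and take $n=\lfloor1/(2q)\rfloor$, which is positive for large $h$. Lemma 1 shows that the ARL is at least $n/2\sim1/(4q)$. This matches the upper bound in the exponent and proves (3).

Finally, each ARL is nondecreasing in $h$ and is finite by the upper bounds. Thus $h_{\gamma,1},h_{\gamma,2}\to\infty$ as $\gamma\to\infty$. Now (3) gives (5), and (4) then gives (6). ∎

### B. Proof of Lemma 1

*Proof:* The left inequality is Markov's. For the right one, cut time into blocks of length $n$. In each block run a fresh copy of the rule, with all statistics reset to zero and all earlier alarms erased.

A reset only removes terms from the maximum in (2), so the fresh statistics never exceed the original ones. Hence, if a copy stops within its block, the original rule has stopped by the end of that block. The copies do so independently, each with probability $p=P(\rho\le n)$. The index of the first successful block has mean $1/p$, so $E[\rho]\le n/p$. ∎

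The same comparison, with one reset at the change time $\nu$, bounds the conditional mean of $(\rho-\nu)^+$ given the samples up to $\nu$ by $E_0[\rho]$. Equality holds at $\nu=0$, so $E_0[\rho]$ is the worst-case delay.

### C. Proof of Lemma 2

*Proof:* We drop the superscript $i$. The bound (11) is clear for $t=0$. If it holds for $W_{t-1}$, it holds for $W_{t-1}^+$: the event is the same for $b\ge0$, and the bound is trivial for $b<0$. Conditioning on $Z_t$, which is independent of $W_{t-1}$, gives

$$P_\infty(W_t>b)=P_\infty(W_{t-1}^+>b-Z_t)\le E_\infty[e^{Z_t-b}]\le e^{-b},$$

because a likelihood ratio has mean at most one under $P_\infty$. This proves (11) by induction.

For (12), fix $\varepsilon\in(0,1)$ and let $m=\lceil(1+\varepsilon)r_ih\rceil\le n_h$. Under $P_0$ we have $S_m/h\to(1+\varepsilon)a_i$ by (10). So the event

$$B=\{a_ih<S_m<(1+2\varepsilon)a_ih\}$$

has $P_0(B)\ge1/2$ for large $h$. By (2), $W_{n_h}$ is at least the sum of the last $m$ log-likelihood ratios, and this sum has the law of $S_m$. Changing measure on the first $m$ samples of the sensor,

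$$P_\infty(W_{n_h}>a_ih)\ge P_\infty(B)=E_0[e^{-S_m}\mathbf 1_B]\ge\tfrac12e^{-(1+2\varepsilon)a_ih}.$$

Since $\varepsilon$ is arbitrary, (12) follows. ∎

### D. Proof of Theorem 3

*Proof:* Work under $P_0$ and let $\rho$ be either rule. Here $a_i=J_i$, and the processes $Y_t^i=S_t^i/J_i-t$ are independent centered random walks with step variances $v_i$. We show that $(\rho-h)/\sqrt h$ converges in law to $G^{(M)}$ and is bounded in $L^2$. Its mean then converges to $\xi_M$, which is (9).

*Convergence in law.* By (2),

$$0\le W_n^i-S_n^i\le V_n^i-S_n^i\le\max_{0\le s\le n}(S_s^i-S_n^i)+\max_{0\le s\le n}(-S_s^i).$$

Reversing the order of the $n$ increments shows that the two maxima have the same law. The second is at most $-\inf_sS_s^i$, which is almost surely finite. Hence $W_n^i-S_n^i$ and $V_n^i-S_n^i$ are bounded in probability.

Fix $x\ne0$ and let $n=\lfloor h+x\sqrt h\rfloor$. By the central limit theorem and the symmetry of the $G_i$,

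$$\left(\frac{S_n^i-J_ih}{J_i\sqrt h}\right)_{i\le N}\ \Longrightarrow\ (x-G_i)_{i\le N}.$$

The same limit therefore holds with $W_n^i$ or $V_n^i$ in place of $S_n^i$. Moreover,

$$P_0(|\{i:W_n^i>J_ih\}|\ge M)\le P_0(\rho\le n)\le P_0(|\{i:V_n^i>J_ih\}|\ge M).$$

No $G_i$ has an atom at $x$, even if $v_i=0$. Both outer terms thus tend to $P(G^{(M)}\le x)$, which proves the convergence in law.

*Boundedness in $L^2$.* By (4), $E_0[\rho]=O(h)$. Let $D=\max_i\max_{t\le\rho}|Y_t^i|$.

At time $\rho$ some sensor has $W_\rho^i>J_ih$, so (2) gives

$$h<\max_{0\le s<\rho}(\rho-s+Y_\rho^i-Y_s^i)\le\rho+2D.$$

At time $\rho-1$ the rule has not stopped, so some sensor has $S_{\rho-1}^j\le W_{\rho-1}^j\le J_jh$. This gives $\rho-1-D\le h$. Together, $|\rho-h|\le1+2D$.

For each integer $k$, Doob's $L^2$ inequality and optional stopping of the martingale $(Y_t^i)^2-v_it$ give

$$E_0\Big[\max_{t\le\rho\wedge k}(Y_t^i)^2\Big]\le4E_0\big[(Y_{\rho\wedge k}^i)^2\big]=4v_iE_0[\rho\wedge k].$$

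Letting $k\to\infty$ and summing over $i$ yields $E_0[D^2]\le4E_0[\rho]\sum_iv_i=O(h)$. Hence $E_0[(\rho-h)^2]=O(h)$, as required. ∎
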